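\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Id}{\mathrm I}
\newcommand{\Fr}{\mathrm F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cD}{\mathcal D}
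\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title[Convex concentration and subspace local laws]{Subspace Local Laws under Convex Concentration:\\
The Critical Rank $n^{2/3}$ and the Number of Lost Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60B20; Secondary 60E15, 62H25}

\begin{document}

\begin{abstract}
A subspace local law says that the resolvent of an $n\times m$ noise matrix looks scalar, in operator norm, on a signal space of rank $r$. Shmalo showed that such a law determines the outliers of a spiked matrix of growing rank. We ask how large $r$ may be when the entries of the noise are dependent and little is known beyond concentration. The noise is real, $n$ and $m$ are proportional, and the signal is deterministic. We assume the global law, convergence of the norm to the edge, and the local law for one pair of vectors.

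If convex $1$-Lipschitz functions of the noise have variance $O(1/n)$, we prove the subspace law for $r=o(n^{2/3})$. For larger $r=o(n)$, the number of outliers above a fixed level is, up to an arbitrarily small change of level, at most the predicted number with high probability, and it falls short by $O_{\Pp}(r^3/n^2)$. Both results are optimal. Whenever $n^{2/3}\le r=o(n)$, we construct a noise that satisfies the convex Poincar\'e inequality with constant $3/n$ and loses exactly $\lfloor r^3/n^2\rfloor$ of the $r$ outliers of a suitable supercritical signal. The construction also gives the critical rank under stretched exponential tails, and shows that the rank $O(\log n)$ which Shmalo obtains from an overwhelming-probability local law cannot be improved.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{The problem}
Plant $r$ directions in a large noisy matrix, each strong enough to be seen if it were alone. One expects $r$ singular values outside the bulk. Suppose that the noise behaves correctly in every single direction, and that its convex Lipschitz statistics fluctuate no more than Gaussian noise allows. Can some of the outliers still be missing, and if so, how many?

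The model is
\[
 W=X+P\in\R^{n\times m},\qquad n\le m,\qquad n/m\to c\in(0,1],
\]
where $X$ is noise and $P=U\Theta V^*$ is a deterministic signal of rank $r=r_n$. Shmalo~\cite{S} reduced the outlier values and singular subspaces of $W$ to a \emph{subspace local law}: the compression of the linearized resolvent of $X$ to the signal space should be close in operator norm to its scalar equivalent.

For fixed directions and noise without rotational symmetry, he verifies this law by starting from one pair of vectors and taking a union bound over a net. Gaussian tails then give every rank $o(n)$, while an overwhelming-probability estimate gives rank $O(\log n)$ \cite[Prop.~7.1, Cor.~7.6]{S}. In that argument the admissible rank is set by the tail. We determine how much of this restriction belongs to the problem and how much to the net.

The most interesting case is concentration for \emph{convex} Lipschitz functions, which is the usual substitute for smooth functional inequalities when the noise may be discrete. With exponential tails at scale $n^{-1/2}$, the net stops at rank $n^{1/2}$. The true threshold is $n^{2/3}$, and reaching it needs only a variance bound.

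\subsection{What is new}
All four statements below concern noise that satisfies the global law and the one-vector law of Assumption~\ref{ass:basic}.

\paragraph{1. The critical rank.}
If convex $1$-Lipschitz functions of $X$ have variance $O(1/n)$, the subspace law holds for $r=o(n^{2/3})$. More precisely, at a fixed real point outside the spectrum, the $j$th singular value of the centered compression is $O_{\Pp}(r^{3/4}j^{-1/4}n^{-1/2})$. Its largest eigenvalue obeys the better bound $O_{\Pp}(\sqrt{r/n})$.

\paragraph{2. The number of lost outliers.}
Under the same hypothesis, for $r=o(n)$, the failure of the law is one-sided. Up to any fixed tolerance in the strengths, there are with high probability no extra outliers above a fixed level, and $O_{\Pp}(r^3/n^2)$ missing ones.

\paragraph{3. An extremal noise.}
Take Gaussian noise and halve its variance, approximately, on a random $k$-dimensional part of the left signal space, where $1\le k=o(r)$ and $r=o(n)$. This displaces exactly $k$ outliers of a repeated supercritical spike, and for a range of strengths it removes them. Yet the noise satisfies the convex Poincar\'e inequality with constant $1/m+2\sqrt k\,r^{-3/2}$. Hence both $n^{2/3}$ and $r^3/n^2$ are sharp.

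\paragraph{4. What tails can add.}
For tails of order $\exp(-(\sqrt n\,t)^\alpha)$ with $0<\alpha\le2$, the critical rank is $n^{\max(4/3,\alpha)/2}$ if they hold for all convex $1$-Lipschitz functions. It is $n^{\max(1,\alpha)/2}$ if they hold only for bilinear forms of the resolvent. The logarithmic rank in \cite[Cor.~7.6]{S} is optimal.

\medskip
The extremal noise has dependent entries. Our lower bounds show what these concentration hypotheses can deliver. They place no restriction on what can be proved from independence.

\subsection{Relation with the literature}
The fixed-rank rectangular theory is due to Benaych-Georges and Nadakuditi~\cite{BGN}. Huang~\cite{H} treated Hermitian perturbations of sublinear rank, and \cite{S} is the closest predecessor of this paper. Bandeira, Cipolloni, Schr\"oder and van Handel~\cite{BCSV} obtain outlier results for very general Gaussian matrices and sums of independent matrices. We assume neither structure.

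One-vector laws are available for independent entries~\cite{KY}, and for independent columns with dependent coordinates~\cite{FMPW,MM}. They are inputs here. Louart~\cite{Lo} studies concentration of the resolvent under convex concentration. For the convex Poincar\'e inequality and its relation to dimension-free concentration, see \cite{GRS,AS}.

The nearest operator-norm results that avoid a net are those of Aoun, Banna and Youssef~\cite{ABY} and Huang and Tropp~\cite{HT}. They assume the Poincar\'e inequality for all smooth functions. With constant $O(1/n)$, \cite[Thm.~2.7]{HT} bounds the deviation of a Lipschitz $r\times r$ matrix function by $O(\sqrt{r/n}\,\log(2r))$. Our example shows that the compressed resolvent obeys no such bound when the inequality is known only for convex functions. Under that weaker hypothesis, I know of no earlier result beyond the rank $o(n^{1/2})$ given by the Frobenius norm, and of no earlier obstruction.

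\subsection{Where the arguments come from}
The inertia count is taken from \cite{S}, which adapts it from \cite{H}. Convex Lipschitz extension, operator convexity of the inverse and net bounds are standard. So is the device of bounding a variance from below by one Hermite component; see \cite{Ch} for its role in superconcentration. Our test function is a matrix version of the trust-region problem, and Lemma~\ref{lem:one} uses the usual multiplier equation for that problem~\cite{MS}.

The work is in two inequalities that match each other. Theorem~\ref{thm:matrix} bounds the singular values of a random symmetric matrix by the fluctuations of its increasing convex statistics. Lemma~\ref{lem:wishart} shows that those statistics fluctuate unusually little for the negative of a thin Wishart matrix.

\subsection{Organization}
Section~\ref{sec:setup} fixes the hypotheses and Section~\ref{sec:main} states the results. Section~\ref{sec:matrix} proves the matrix inequality, which Section~\ref{sec:transfer} applies to outliers. The example is analyzed in Section~\ref{sec:example}, and tail hypotheses in Section~\ref{sec:tails}. The appendix lists the standard facts that we use.

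\section{Setup and hypotheses}\label{sec:setup}

\subsection{Signal, linearization, and scalar transforms}
We write $\norm\cdot$ for the operator or Euclidean norm, $\norm\cdot_\Fr$ for the Frobenius norm, and $\norm\cdot_p$ for the $L^p$ norm of a random variable. Lipschitz constants refer to $\norm\cdot_\Fr$. Eigenvalues $\lambda_j$ and singular values $s_j$ are in decreasing order, and $s_j=0$ when $j$ exceeds the dimension. The index $n$ is usually suppressed.

The frames $U\in\R^{n\times r}$ and $V\in\R^{m\times r}$ are deterministic with orthonormal columns, and $\Theta=\diag(\theta_1,\dots,\theta_r)\succ0$. Put
\[
 \cX=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad
 \cE=\begin{pmatrix}U&0\\0&V\end{pmatrix},\qquad
 \cK=\begin{pmatrix}0&\Theta\\\Theta&0\end{pmatrix},
\]
and let $\cR(\zeta)=(\zeta-\cX)^{-1}$ and $\cG(\zeta)=\cE^*\cR(\zeta)\cE$. For a probability measure $\mu$ on $[0,\infty)$ whose support has right endpoint $b^2$, set
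\[
 \phi(\zeta)=\int\frac{\zeta\,\mu(dx)}{\zeta^2-x},\qquad
 \widetilde\phi=c\phi+\frac{1-c}\zeta,\qquad d=\phi\widetilde\phi .
\]
The scalar equivalents are $\Pi=\phi\Id_n\oplus\widetilde\phi\Id_m$ and $\cM=\cE^*\Pi\cE$. A spike is predicted to create an outlier above $z>b$ when its strength exceeds $\vartheta(z):=d(z)^{-1/2}$.

Let $\cN(z)$ be the number of singular values of $W$ above $z$. For $z>\norm X$ we have $\cG(z)\succ0$, and \cite[Lemma~4.3]{S} gives, after a congruence,
\begin{equation}\label{eq:inertia}
 \cN(z)=\text{the number of negative eigenvalues of }\ \cG(z)^{-1}-\cK .
\end{equation}

\subsection{One-vector and subspace laws}

\begin{assumption}[Global and one-vector laws]\label{ass:basic}
The empirical spectral measure of $XX^*$ converges weakly to $\mu$, and $\norm X\to b$, both in probability. For every real $z>b$ and all sequences of deterministic unit vectors $x,y\in\R^{n+m}$,
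\[
 x^*(\cR(z)-\Pi(z))y\longrightarrow0\qquad\text{in probability.}
\]
\end{assumption}

\begin{definition}[Subspace local law]
The subspace local law holds if $\sup_{\zeta\in D}\norm{\cG(\zeta)-\cM(\zeta)}\to0$ in probability for every compact $D\subset\C\setminus[-b,b]$.
\end{definition}

This is the holomorphic law of \cite[Assumption~2.4]{S}. For $B>b$, we write $\Pp_B$ and $\E_B$ for probability and expectation conditional on $\{\norm X\le B\}$.

\subsection{Concentration hypotheses}

\begin{assumption}[Convex variance bound]\label{ass:convex}
There is a constant $K$ such that $\Var f(X)\le K^2/n$ for every convex $1$-Lipschitz $f:\R^{n\times m}\to\R$.
\end{assumption}

This follows from the \emph{convex Poincar\'e inequality} with constant $K^2/n$, which asks that
\[
 \Var f(X)\le \frac{K^2}n\,\E\norm{\nabla f(X)}_\Fr^2
 \qquad\text{for all convex Lipschitz }f.
\]

For $0<\alpha\le2$, a family of random variables has \emph{$\alpha$-tails} if there is a constant $K$ such that, for all large $n$, every member $Y$ satisfies
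\[
 \norm{Y-\E Y}_p\le Kp^{1/\alpha}n^{-1/2}\qquad(p\ge2).
\]
Up to constants this is the tail bound $2\exp(-(\sqrt n\,t/K)^\alpha)$. We say that \emph{resolvent forms have $\alpha$-tails} if, for all $z>B>b$, the variables $x^*\cR(z)y$ with deterministic unit $x,y$ have $\alpha$-tails under $\Pp_B$.

Finally, the \emph{overwhelming-probability law} is the hypothesis of \cite[Cor.~7.6]{S}. For every compact $D\subset\C\setminus[-b,b]$ and every $L>0$, there are $a_n\to0$ such that, for large $n$ and all deterministic unit $x,y$,
\[
 \Pp\Bigl(\sup_{\zeta\in D}|x^*(\cR(\zeta)-\Pi(\zeta))y|>a_n\Bigr)\le n^{-L}.
\]

\section{Main results}\label{sec:main}

\subsection{Accuracy of the subspace law}

\begin{theorem}[The subspace law below rank $n^{2/3}$]\label{thm:law}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:convex} hold. Fix $z>B>b$ and put $\overline\cG=\E_B\cG(z)$. Then $\norm{\overline\cG-\cM(z)}\to0$. For all large $n$ and every $j\ge1$,
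\begin{equation}\label{eq:rates}
 \E_B\,s_j\bigl(\cG(z)-\overline\cG\bigr)^2\le \frac{Cr^{3/2}}{n\sqrt j},
 \qquad
 \E_B\,\lambda_1\bigl(\cG(z)-\overline\cG\bigr)_+^2\le\frac{Cr}n,
\end{equation}
where $C$ depends only on $K$ and $z-B$. If $r=o(n^{2/3})$, the subspace local law holds.
\end{theorem}

Thus, under their edge and window hypotheses, the value and projector theorems \cite[Thms.~3.2 and~3.7]{S} apply to all bounded signals of rank $o(n^{2/3})$.

\subsection{Outlier counts beyond the critical rank}

\begin{theorem}[Few outliers are lost and none is gained]\label{thm:count}
Suppose that Assumptions~\ref{ass:basic} and~\ref{ass:convex} hold and that $r=o(n)$. The strengths may be arbitrary. For fixed $z>b$ and $\eps>0$,
\[
 \Pp\bigl(\cN(z)>\#\{i:\theta_i>\vartheta(z)-\eps\}\bigr)\longrightarrow0,
\]
and, uniformly in the integer $j\ge1$,
\[
 \Pp\bigl(\cN(z)\le\#\{i:\theta_i>\vartheta(z)+\eps\}-j\bigr)
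 \le C\Bigl(\frac{r^3}{n^2j}\Bigr)^{1/2}+o(1).
\]
The constant $C$ depends only on $K,z,\eps,\mu$ and $c$.
\end{theorem}

\subsection{The extremal noise}
Let $X^0\in\R^{n\times m}$ have independent $N(0,1/m)$ entries. Let $\Gamma\in\R^{r\times k}$ have independent $N(0,1/r)$ entries, independent of $X^0$. Define
\begin{equation}\label{eq:example}
 X=\Omega^{-1/2}X^0,\qquad \Omega=\Id_n+U\Gamma\Gamma^*U^*.
\end{equation}
When $k=o(r)$, the matrix $\Gamma\Gamma^*$ is nearly a projection. The noise is then quieter, with about half its usual variance, in $k$ hidden directions.

\begin{theorem}[Losing $k$ outliers]\label{thm:example}
Let $1\le k=o(r)$ and $r=o(n)$, and let $X$ be given by \eqref{eq:example}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $X$ satisfies the convex Poincar\'e inequality with constant $1/m+2\sqrt k\,r^{-3/2}$.
\item $X$ satisfies Assumption~\ref{ass:basic} with the Marchenko--Pastur law and $b=1+\sqrt c$.
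\item The subspace local law fails. Moreover, let $P=\theta UV^*$ with $\theta>0$ fixed, and fix $z>b$ with $\vartheta(z)^2\notin\{\theta^2,\theta^2-\frac12\}$. With probability tending to one,
\begin{equation}\label{eq:wrong}
 \cN(z)=(r-k)\,\mathbf 1\{\theta^2>\vartheta(z)^2\}
       +k\,\mathbf 1\{\theta^2-\tfrac12>\vartheta(z)^2\}.
\end{equation}
\end{enumerate}
In particular, let $n^{2/3}\le r=o(n)$, $k=\lfloor r^3/n^2\rfloor$ and $\sqrt c<\theta^2\le\sqrt c+\frac12$. Then the constant in \textup{(a)} is at most $3/n$ and all $r$ spikes are supercritical. Yet, with probability tending to one, exactly $r-k$ singular values exceed any fixed level strictly between $b$ and the predicted outlier location.
\end{theorem}

The projector conclusion of \cite{S} fails along with the count. On a small window around the predicted location, the compressed left projector has rank at most $r-k$, whereas it is predicted to be a positive multiple of $\Id_r$.

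\subsection{A map of the critical ranks}

\begin{theorem}[Critical ranks]\label{thm:table}
Fix $0<\alpha\le2$, a sequence $r=o(n)$, and deterministic frames of rank $r$. In each row below, the subspace local law holds for every noise satisfying Assumption~\ref{ass:basic} and the hypothesis on the left if and only if $r$ satisfies the condition on the right.
\begin{center}
\normalfont\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
Hypothesis on the noise & Admissible rank\\
\midrule
Overwhelming-probability law & $r=O(\log n)$\\
Resolvent forms have $\alpha$-tails & $r=o(n^{\max(1,\alpha)/2})$\\
Convex variance bound & $r=o(n^{2/3})$\\
Convex Poincar\'e inequality with constant $O(1/n)$ & $r=o(n^{2/3})$\\
Convex $1$-Lipschitz functions have $\alpha$-tails & $r=o(n^{\max(4/3,\alpha)/2})$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

Sufficiency in the first row is \cite[Cor.~7.6]{S}. Sufficiency at the exponents $1/2$ and $\alpha/2$ follows from standard arguments. The contributions here are sufficiency at $2/3$ and all the necessity statements.

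\section{A fluctuation inequality for symmetric matrices}\label{sec:matrix}

Call a function $\Phi$ on real symmetric $N\times N$ matrices \emph{admissible} if it is convex, $1$-Lipschitz, and nondecreasing in the semidefinite order. The basic examples are maxima of linear forms $\tr(MD)$ over compact sets of matrices $D\succeq0$ with $\norm D_\Fr\le1$. In this section $C,C_0,c_0$ are positive absolute constants.

\begin{theorem}\label{thm:matrix}
Let $M$ be a centered random real symmetric $N\times N$ matrix with $\Var\Phi(M)\le\nu^2$ for every admissible $\Phi$. Then
\[
 \norm{s_j(M)}_2\le C\nu N^{3/4}j^{-1/4}\quad(1\le j\le N),
 \qquad
 \norm{\lambda_1(M)_+}_2\le C\nu\sqrt N .
\]
\end{theorem}

The plan is to test $M$ against a family of convex functions indexed by a Gaussian matrix, and to extract their second Hermite coefficient $H$. Small fluctuations make $H$ small. Large eigenvalues make it large.

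We may assume $\nu>0$. Since $x^*Mx$ has standard deviation at most $\nu\norm x^2$, polarization gives $\E(x^*My)^2\le\nu^2$ for unit vectors $x,y$. Summing over an orthonormal basis gives
\begin{equation}\label{eq:second}
 \E M^2\preceq N\nu^2\Id,\qquad \E\norm M_\Fr^2\le N^2\nu^2 .
\end{equation}

\subsection{The test functions}
Fix $1\le k\le N$ and $0<\beta\le\sqrt N$. Let $Z$ be a standard Gaussian $N\times k$ matrix, independent of $M$. For symmetric $A$, define
\begin{equation}\label{eq:T}
 T_A(Z)=\max_{Y\in\R^{N\times k},\ \norm Y\le\beta}\tr\bigl(Y^*AY+2Y^*AZ\bigr),
 \qquad
 H_A=\frac1{2k}\E_Z\bigl[T_A(Z)(ZZ^*-k\Id)\bigr].
\end{equation}
The function $T_A$ is convex and Lipschitz in $Z$. For almost every $Z$, its gradient is $2AY$, where $Y$ is any maximizer.

\begin{lemma}[Structure of the coefficient]\label{lem:structure}
Work in an eigenbasis of $A$, and let $y_i,z_i$ be the rows of a maximizer and of $Z$. Then $\lambda_i\ip{y_i}{z_i}\ge0$, and $H_A$ is diagonal with entries
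\begin{equation}\label{eq:Hi}
 H_i=\frac1k\,\E_Z\bigl[\lambda_i\ip{y_i}{z_i}\bigr]\ge0 .
\end{equation}
For every $L>0$, we have $\sum_{|\lambda_i|\le L}H_i^2\le L^2\beta^2$.
\end{lemma}

\begin{proof}
Changing the sign of a row of $Y$ preserves $\norm Y$ and $\tr Y^*AY$. This gives the sign condition. It also shows that $T_A$ is even in each row of $Z$, so $H_A$ is diagonal. Gaussian integration by parts gives \eqref{eq:Hi}. By Cauchy--Schwarz, $H_i^2\le\lambda_i^2\,\E_Z\norm{y_i}^2/k$. Finally, $\sum_i\norm{y_i}^2\le k\beta^2$.
\end{proof}

\begin{lemma}[The coefficient is small]\label{lem:small}
Suppose either that $A=M$, or that $A=-M$ and $\beta^2\le\sqrt{kN}$. Then $\E\norm{H_A}_\Fr^2\le CN^2\nu^2$.
\end{lemma}

\begin{proof}
Expanding the products gives
\begin{align*}
 T_M(Z)&=\max_Y\tr\bigl[M(Z+Y)(Z+Y)^*\bigr]-\tr[MZZ^*],\\
 T_{-M}(Z)&=\max_Y\tr\bigl[M\bigl((Z-Y)(Z-Y)^*+2(\beta^2\Id-YY^*)\bigr)\bigr]
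            -\tr\bigl[M(ZZ^*+2\beta^2\Id)\bigr].
\end{align*}
Every matrix paired with $M$ here is positive semidefinite. Under the hypotheses, its Frobenius norm is at most $C\sqrt k(\norm Z^2+N)$. The restriction $\beta^2\le\sqrt{kN}$ is used only to bound $\norm{\beta^2\Id}_\Fr$ in the second line. Thus $T_A(Z)$ is a difference of two multiples of admissible functions of $M$. Since $\E\norm Z^4\le CN^2$,
\[
 \E_Z\Var_M T_A(Z)\le CkN^2\nu^2 .
\]

For symmetric $D$, we have $\E\bigl(\tr D(ZZ^*-k\Id)\bigr)^2=2k\norm D_\Fr^2$. By duality,
\[
 \norm{\E_Z[\psi(Z)(ZZ^*-k\Id)]}_\Fr^2\le2k\,\E_Z\psi^2\qquad(\psi\in L^2).
\]
Apply this to $\psi=T_A-\E_MT_A$. With $H=H_A$ and $\overline H=\E H$, we get $\E\norm{H-\overline H}_\Fr^2\le CN^2\nu^2$. Hence the finite number $h:=(\E\norm H_\Fr^2)^{1/2}$ satisfies
\begin{equation}\label{eq:h}
 h\le\norm{\overline H}_\Fr+CN\nu .
\end{equation}

It remains to bound $\overline H\succeq0$. Split $H$ according to whether $|\lambda_i|\le L$. By Lemma~\ref{lem:structure}, the first part has Frobenius norm at most $L\beta$, and the second is at most $H|A|/L$ in the semidefinite order. By \eqref{eq:second}, $\E\norm{\,|A|\overline H}_\Fr^2\le N\nu^2\norm{\overline H}_\Fr^2$. Therefore
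\[
 \norm{\overline H}_\Fr^2=\E\tr(H\overline H)
 \le L\beta\norm{\overline H}_\Fr+L^{-1}\E\tr(H|A|\overline H)
 \le\Bigl(L\beta+\frac{h\sqrt N\nu}L\Bigr)\norm{\overline H}_\Fr .
\]
Taking $L=2\sqrt N\nu$ gives $\norm{\overline H}_\Fr\le2N\nu+h/2$. Combine this with \eqref{eq:h}.
\end{proof}

\subsection{Large eigenvalues force a large coefficient}
In the next two lemmas $A=\diag(\lambda_1,\dots,\lambda_N)$ is deterministic. We drop the subscript from $T_A$ and $H_A$.

\begin{lemma}[One eigenvalue]\label{lem:one}
If $k=1$ and $\lambda_1>0$, then $\beta\lambda_1\le32\norm H_\Fr+4\norm A_\Fr$.
\end{lemma}

\begin{proof}
Almost surely all $z_i\ne0$. A maximizer satisfies $(\omega-\lambda_i)y_i=\lambda_iz_i$ with a Lagrange multiplier $\omega$ that vanishes unless $\norm y=\beta$. The equation for $i=1$ and the condition $\lambda_1y_1z_1\ge0$ force $\omega>\lambda_1>0$. Hence
\[
 \sum_i\frac{\lambda_i^2z_i^2}{(\omega-\lambda_i)^2}=\beta^2,
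 \qquad H_i=\E\frac{\lambda_i^2z_i^2}{\omega-\lambda_i}.
\]
Define $\omega_0>\lambda_1$ by $\sum_i\lambda_i^2/(\omega_0-\lambda_i)^2=\beta^2/4$. Markov's inequality gives $\Pp(\omega>\omega_0)\le1/4$. By Cauchy--Schwarz, $\E[z_i^2\mathbf 1\{\omega\le\omega_0\}]\ge1-\sqrt3/2>1/8$. It follows that $H_i\ge\lambda_i^2/(8(\omega_0-\lambda_i))$.

Consequently $|\lambda_i|/(\omega_0-\lambda_i)$ is at most $16H_i/\lambda_1$ when $\lambda_i>\lambda_1/2$. For the other indices it is at most $2|\lambda_i|/\lambda_1$. Summing the squares gives $\beta^2\lambda_1^2/4\le256\norm H_\Fr^2+4\norm A_\Fr^2$.
\end{proof}

For $k$ eigenvalues the gain comes from the freedom to rotate the columns of $Y$. We compare the benefit of aligning them with the first rows of $Z$ against the cost in the remaining rows.

\begin{lemma}[Several eigenvalues]\label{lem:many}
Suppose that $\lambda_k>0$. Let $\{1,\dots,k\}\subset I\subset\{1,\dots,N\}$, and put $\eta=\max_{i\notin I}|\lambda_i|$, with $\eta=0$ if there is no such $i$. Then
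\[
 \beta\lambda_k\le C\Bigl(\sqrt{|I|/k}\,\norm H_\Fr+\beta\eta+\norm A_\Fr\Bigr).
\]
\end{lemma}

\begin{proof}
Let $Z'$ be $Z$ with the rows in $I$ replaced by zero. Convexity and \eqref{eq:Hi} give
\begin{equation}\label{eq:gain-upper}
 \E T(Z)-\E T(Z')\le\E\ip{\nabla T(Z)}{Z-Z'}
 =2k\sum_{i\in I}H_i\le2k\sqrt{|I|}\,\norm H_\Fr .
\end{equation}
We bound the left side from below.

\emph{Step 1: fixing a rotation costs little.}
Let $\cY$ consist of the matrices with $\norm Y\le\beta$ whose rows in $I\setminus\{1,\dots,k\}$ vanish and whose top $k\times k$ block is $\diag(\delta)O$, for some $\delta_i\ge0$ and $O\in\mathrm O(k)$.

The maximum defining $T(Z')$ is attained in $\cY$. Indeed, let $Y_I$ be the submatrix of a feasible $Y$ with rows in $I$. Write $Y_I^*Y_I=O^*\diag(\delta)^2O$ with $\delta$ decreasing, and replace $Y_I$ by $\diag(\delta)O$ followed by zero rows. This preserves $Y^*Y$ and $\tr Y^*AZ'$. By von Neumann's trace inequality, it does not decrease $\tr Y^*AY$.

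For $O_0\in\mathrm O(k)$, let $T^{O_0}(Z')$ be the maximum restricted to those members of $\cY$ that have a representation with $\norm{O-O_0}\le1/2$. By right rotational invariance of $Z'$, all these variables have the same law. Each is a $2\eta\beta\sqrt k$-Lipschitz function of the Gaussian entries of $Z'$. The group $\mathrm O(k)$ has a $1/2$-net in operator norm with at most $5^{k^2}$ elements, and $T(Z')$ is the maximum of $T^{O_0}(Z')$ over this net. The Gaussian maximal inequality gives
\begin{equation}\label{eq:cost}
 \E T(Z')\le\E T^{\Id}(Z')+C\eta\beta k^{3/2}.
\end{equation}

\emph{Step 2: choosing the rotation gains more.}
Write the top block of $Z$ in polar form as $Z_0=SO_*$, where $S=(Z_0Z_0^*)^{1/2}$. By invariance, $\E S=a_k\Id$ for a scalar $a_k$. Moreover,
\[
 ka_k\ge\E\frac{\norm{Z_0}_\Fr^2}{\norm{Z_0}}
 \ge\frac{(\E\norm{Z_0}_\Fr)^2}{\E\norm{Z_0}}\ge c_0k^{3/2}.
\]
The matrix $Z''=Z'O_*^*$ has the law of $Z'$ and is independent of $Z_0$. Choose a maximizer $Y^\circ$ for $T^{\Id}(Z'')$, measurably in $Z''$. Its top block is $\diag(\delta)O$ with $\norm{O-\Id}\le1/2$. Using $Y^\circ O_*$ in \eqref{eq:T} gives
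\[
 T(Z)\ge T^{\Id}(Z'')+2\tr\bigl[O^*\diag(\lambda_i\delta_i)_{i\le k}\,S\bigr].
\]
The pair $(\delta,O)$ is independent of $S$, and $O_{ii}\ge1/2$. Therefore
\begin{equation}\label{eq:benefit}
 \E T(Z)\ge\E T^{\Id}(Z')+c_0\sqrt k\;\E\sum_{i\le k}\lambda_i\delta_i .
\end{equation}

\emph{Step 3: the top block carries mass.}
Compare $Y^\circ$ with the matrix whose top block is $\beta\Id$ and whose other rows vanish. Since $\norm{Y^\circ}_\Fr\le\beta\sqrt k$,
\[
 \beta^2\sum_{i\le k}\lambda_i\le T^{\Id}(Z'')
 \le\sum_{i\le k}\lambda_i\delta_i^2+\eta k\beta^2+2\beta\sqrt k\,\norm{AZ''}_\Fr .
\]
Use $\delta_i^2\le\beta\delta_i$ and $\E\norm{AZ''}_\Fr\le\sqrt k\norm A_\Fr$ to obtain
\[
 \E\sum_{i\le k}\lambda_i\delta_i\ge k\bigl(\beta\lambda_k-\beta\eta-2\norm A_\Fr\bigr).
\]
Together with \eqref{eq:gain-upper}--\eqref{eq:benefit}, this proves the lemma.
\end{proof}

\subsection{Proof of the matrix inequality}
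\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
For the largest eigenvalue, take $A=M$, $k=1$ and $\beta=\sqrt N$. Apply Lemmas~\ref{lem:one} and~\ref{lem:small}, and then \eqref{eq:second}.

For the singular values, fix $j\le N$ and put $k=\lceil j/2\rceil$ and $\beta=(kN)^{1/4}$. Among the $j$ eigenvalues of largest modulus, at least $k$ have the same sign. Hence
\[
 s_j(M)\le\lambda_k(M)_++\lambda_k(-M)_+ .
\]
Let $L\ge1$ be an integer. For each of $A=\pm M$ with $\lambda_k(A)>0$, apply Lemma~\ref{lem:many}. Take $I$ to consist of the first $k$ indices together with the $\min(Lj,N)$ indices of largest modulus. Then $|I|/k\le2L+1$ and $\eta\le s_{Lj}(M)$. Lemma~\ref{lem:small} and \eqref{eq:second} yield
\[
 \norm{s_j(M)}_2\le C_0\sqrt L\,\nu N^{3/4}j^{-1/4}+C_0\norm{s_{Lj}(M)}_2,
\]
where $C_0$ does not depend on $L$. Thus the finite number $a=\max_jj^{1/4}\norm{s_j(M)}_2$ satisfies
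\[
 a\le C_0\sqrt L\,\nu N^{3/4}+C_0L^{-1/4}a .
\]
Take $L=\lceil(2C_0)^4\rceil$.
\end{proof}

\section{From convex variance to outliers}\label{sec:transfer}

We first record why it is enough to work at real points.

\begin{lemma}[Real points suffice]\label{lem:real}
Under Assumption~\ref{ass:basic}, $\norm{\E_B\cG(z)-\cM(z)}\to0$ for all $z>B>b$. If also $\E_B\norm{\cG(z)-\E_B\cG(z)}\to0$ for all such $z$ and $B$, then the subspace local law holds.
\end{lemma}

\begin{proof}
Under $\Pp_B$, the resolvent is bounded by $(z-B)^{-1}$. Apply the one-vector law and bounded convergence to deterministic vectors that attain the norm of $\E_B\cR(z)-\Pi(z)$. This proves the first claim. The extra hypothesis then gives $\norm{\cG(z)-\cM(z)}\to0$ in probability at every real $z>b$.

Given a compact $D\subset\C\setminus[-b,b]$, choose $B>b$ with $D\cap[-B,B]=\emptyset$. Consider the holomorphic functions on $\C\setminus[-B,B]$ that are bounded by $2/\operatorname{dist}(\zeta,[-B,B])$. For each $\eps>0$, there are $\delta>0$ and finitely many real points above $B$ such that any of these functions which is bounded by $\delta$ at those points is bounded by $\eps$ on $D$. Otherwise Montel's theorem would produce a nonzero holomorphic function vanishing at every rational point of $(B,\infty)$.

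On $\{\norm X\le B\}$, this family contains $x^*(\cG-\cM)y$ for all real unit vectors $x,y$. The conclusion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
On the convex set $\{\norm X\le B\}$, the map $X\mapsto\cG(z)$ is convex in the semidefinite order, because the inverse is operator convex. By the resolvent identity, it is Lipschitz with constant $\ell=\sqrt2(z-B)^{-2}$. For admissible $\Phi$, the function $f(X)=\Phi(\cG(z)-\overline\cG)$ is therefore convex and $\ell$-Lipschitz on this set. The formula
\[
 \widetilde f(X)=\inf_{\norm{X'}\le B}\bigl\{f(X')+\ell\norm{X-X'}_\Fr\bigr\}
\]
extends it to all matrices with the same two properties. Once $\Pp(\norm X\le B)\ge1/2$, we have
\begin{equation}\label{eq:extension}
 \norm{f-\E_Bf}_{L^p(\Pp_B)}\le4\norm{\widetilde f-\E\widetilde f}_p\qquad(p\ge2).
\end{equation}
Thus Theorem~\ref{thm:matrix} applies under $\Pp_B$ with $M=\cG(z)-\overline\cG$, $N=2r$ and $\nu=4K\ell/\sqrt n$. This proves \eqref{eq:rates}. The remaining claims follow from the case $j=1$ and Lemma~\ref{lem:real}.
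\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Take $B=(b+z)/2$ and omit the argument $z$. Choose $0<\delta<\min(\phi,\widetilde\phi)$ so that both numbers
\[
 \vartheta_\pm=\bigl((\phi\pm\delta)(\widetilde\phi\pm\delta)\bigr)^{-1/2}
\]
are within $\eps$ of $\vartheta$. The matrix $(\cM\pm\delta\Id)^{-1}-\cK$ splits into $2\times2$ blocks, and it has exactly $\#\{i:\theta_i>\vartheta_\pm\}$ negative eigenvalues. For large $n$, $\norm{\overline\cG-\cM}\le\delta/2$. We work on $\{\norm X\le B\}$.

If $\lambda_1(\cG-\overline\cG)\le\delta/2$, then $\cG\preceq\cM+\delta\Id$. Inversion reverses the order, so \eqref{eq:inertia} gives $\cN\le\#\{i:\theta_i>\vartheta_+\}$.

If $s_j(\cG-\overline\cG)\le\delta/2$, we can add to $\cG$ a positive semidefinite matrix of rank less than $j$ to obtain $\cG'\succeq\cM-\delta\Id$. The inverses of $\cG$ and $\cG'$ also differ by a matrix of rank less than $j$. Hence \eqref{eq:inertia} gives $\cN>\#\{i:\theta_i>\vartheta_-\}-j$.

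Markov's inequality and \eqref{eq:rates} bound the two exceptional probabilities.
\end{proof}

\begin{remark}[The role of convexity]
The two sides differ because $\cG(z)$ is convex in $X$ and $-\cG(z)$ is not. If the variance bound held for all Lipschitz functions, the estimate for $\lambda_1$ would apply to both signs, and the law would hold at every rank $o(n)$. In particular, the noise of Theorem~\ref{thm:example} cannot satisfy the ordinary Poincar\'e inequality with constant $O(1/n)$.
\end{remark}

\section{Gaussian noise with hidden quiet directions}\label{sec:example}

\subsection{Decreasing convex functions of a Wishart matrix}
For a general Lipschitz function of $\Gamma\Gamma^*$, the Gaussian Poincar\'e inequality gives a variance of order $1/r$. If the function is convex and decreasing, we gain a factor $\sqrt{k/r}$.

\begin{lemma}\label{lem:wishart}
Let $1\le k\le r$, and let $\Gamma\in\R^{r\times k}$ have independent $N(0,1/r)$ entries. Let $\chi$ be smooth, convex and nonincreasing on a neighborhood of the positive semidefinite cone, with bounded gradient on that cone. Put $Q=-\nabla\chi(\Gamma\Gamma^*)\succeq0$. Then
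\begin{equation}\label{eq:wishart}
 \Var\chi(\Gamma\Gamma^*)\le8\sqrt k\,r^{-3/2}\,\E\norm Q_\Fr^2 .
\end{equation}
If $k=1$ and $\norm Q_\Fr\le1$, then for every $p\ge2$,
\begin{equation}\label{eq:wishart-p}
 \norm{\chi(\Gamma\Gamma^*)-\E\chi(\Gamma\Gamma^*)}_p\le C\bigl(\sqrt p\,r^{-3/4}+p/r\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $h(\Gamma)=\chi(\Gamma\Gamma^*)$ and $\xi=Q\Gamma$, so that $\nabla h=-2\xi$. Since $\chi$ is convex, $\nabla^2h[E,E]\ge-2\tr E^*QE$. The Jacobian of $\Gamma\mapsto\xi$ is therefore a symmetric operator bounded above by $Q\otimes\Id_k$.

Let $\varphi$ be a convex $C^2$ function whose first two derivatives grow at most polynomially. Gaussian integration by parts, applied to the vector field $\nabla\varphi(\xi)$, gives
\begin{equation}\label{eq:ibp}
 \E\ip{\Gamma}{\nabla\varphi(\xi)}
 \le\frac1r\,\E\operatorname{Tr}\bigl[\nabla^2\varphi(\xi)\,(Q\otimes\Id_k)\bigr].
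\end{equation}
Here $\operatorname{Tr}$ is the trace on $\R^{r\times k}$. Only an upper bound on the divergence is used, so a smooth cutoff justifies the integration.

Take $\varphi(\xi)=\frac13\sum_is_i(\xi)^3$. Its gradient is $\xi|\xi|$, where $|\xi|=(\xi^*\xi)^{1/2}$. The divided difference of $t\mapsto t|t|$ at $t,t'$ lies between $0$ and $|t|+|t'|$. The Daleckii--Krein formula, applied to the symmetric linearization of $\xi$, therefore gives
\[
 0\le\nabla^2\varphi(\xi)[E,E]\le\tr(E^*|\xi^*|E)+\tr(E|\xi|E^*).
\]
The trace in \eqref{eq:ibp} is thus at most
\[
 k\tr(Q|\xi^*|)+\tr Q\,\tr|\xi|\le(k+\sqrt{rk})\norm Q_\Fr\norm\xi_\Fr .
\]
Write $a=\E\norm\xi_\Fr^2$ and $q=\E\norm Q_\Fr^2$. We have shown that
\begin{equation}\label{eq:cubic}
 \E\ip{\Gamma}{\xi|\xi|}\le2\sqrt{k/r}\,\sqrt{aq}.
\end{equation}

Now take a singular-value decomposition $\xi=\sum_is_iu_ie_i^*$. Put $q_i=u_i^*Qu_i$ and $b_i=(\Gamma e_i)^*Q(\Gamma e_i)$. Since $s_i=u_i^*Q\Gamma e_i$ and $Q\succeq0$, we have $s_i^2\le q_ib_i$. Also $\sum_iq_i^2\le\norm Q_\Fr^2$ and $\ip\Gamma{\xi|\xi|}=\sum_is_ib_i$. H\"older's inequality gives
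\[
 \norm\xi_\Fr^2\le\sum_i(s_ib_i)^{2/3}q_i^{2/3}
 \le\ip\Gamma{\xi|\xi|}^{2/3}\norm Q_\Fr^{2/3}.
\]
Take expectations, and use H\"older's inequality again together with \eqref{eq:cubic}:
\[
 a\le\bigl(2\sqrt{k/r}\sqrt{aq}\bigr)^{2/3}q^{1/3},
 \qquad\text{so}\qquad a\le2\sqrt{k/r}\;q .
\]
The Gaussian Poincar\'e inequality gives $\Var h\le4a/r$, which proves \eqref{eq:wishart}.

For $k=1$ and $\norm Q_\Fr\le1$, use $\varphi(\xi)=\norm\xi^p/p$ in \eqref{eq:ibp}. Since $Q^2\preceq Q$, we have $\ip\Gamma\xi\ge\norm\xi^2$. Hence
\[
 \E\norm\xi^p\le\frac{\sqrt r+p}r\,\E\norm\xi^{p-2},
 \qquad\text{so}\qquad (\E\norm\xi^p)^{2/p}\le r^{-1/2}+p/r .
\]
The Gaussian moment inequality bounds $\norm{h-\E h}_p$ by $C\sqrt{p/r}\,(\E\norm\xi^p)^{1/p}$. This proves \eqref{eq:wishart-p}.
\end{proof}

\begin{remark}[Sharpness of Theorem~\ref{thm:matrix}]
Take $r=N$ large, $k\le N/16$, and $M=(k/N)\Id-\Gamma\Gamma^*$. After mollifying the admissible functions, \eqref{eq:wishart} allows $\nu^2=8\sqrt k\,N^{-3/2}$. On the other hand, $s_k(M)\ge1/4$ with probability tending to one. So the bound $\nu N^{3/4}k^{-1/4}$ is attained up to a constant throughout this range of $k$.
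\end{remark}

\subsection{Convexity in the precision matrix}
The next lemma explains why \eqref{eq:example} perturbs the inverse of the covariance.

\begin{lemma}\label{lem:precision}
Let $f$ be convex and Lipschitz. For symmetric $r\times r$ matrices $S\succ-\Id$, put $X_S=(\Id+USU^*)^{-1/2}X^0$ and $\chi(S)=\E f(X_S)$. Then $\chi$ is smooth, convex and nonincreasing. For $S\succeq0$,
\[
 \norm{\nabla\chi(S)}_\Fr^2\le\tfrac14\,\E\norm{\nabla f(X_S)}_\Fr^2 .
\]
\end{lemma}

\begin{proof}
Smoothness follows from that of the Gaussian density. Given $S_0$ and $S_1$, diagonalize the two positive definite matrices $\Id+US_iU^*$ by a common congruence. Along the segment $S_t=(1-t)S_0+tS_1$, the matrix $X_{S_t}$ then has the law of $FD_t^{-1/2}X^0$. Here $F$ is fixed, and $D_t$ is positive, diagonal and affine in $t$.

The function $\delta\mapsto\E f(F\diag(\delta)X^0)$ is convex and even in each coordinate. It is therefore nondecreasing in each coordinate on the positive orthant. Every entry of $D_t^{-1/2}$ is convex in $t$, and it is nonincreasing if $S_1\succeq S_0$. This proves convexity and monotonicity.

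At any $\Omega\succeq\Id$, the derivative of $\Omega\mapsto\Omega^{-1/2}$ has norm at most $1/2$ for the Frobenius norm. Also $\E\norm{EX^0}_\Fr^2=\norm E_\Fr^2$ for deterministic $E$. Differentiating under the expectation and using Cauchy--Schwarz gives the gradient bound.
\end{proof}

\subsection{What one pair of vectors sees}
A superscript $0$ denotes objects built from $X^0$. We use three facts about Gaussian noise from \cite[Thm.~6.2, Lemma~7.3 and Prop.~8.1]{S}. It satisfies the subspace local law for deterministic frames of rank $o(n)$. It satisfies Assumption~\ref{ass:basic} and the overwhelming-probability law. Finally, its explicit Marchenko--Pastur transforms obey
\begin{equation}\label{eq:MP}
 z\phi(z)=1+d(z),\qquad \vartheta(z)^2\downarrow\sqrt c\quad\text{as }z\downarrow b .
\end{equation}

Let $\cJ$ be the orthogonal projection of $\R^{n+m}$ onto $\operatorname{range}(U\Gamma)\oplus0$. This is a uniformly distributed $k$-dimensional subspace of the left signal space, independent of $X^0$.

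\begin{lemma}\label{lem:comparison}
Let $B>b$ and let $D\subset\C\setminus[-B,B]$ be compact. On $\{\norm{X^0}\le B\}$, for $\zeta\in D$ and real unit vectors $x,y$,
\[
 |x^*(\cR(\zeta)-\cR^0(\zeta))y|\le C\,\eta_\zeta(x)\eta_\zeta(y),
 \qquad
 \eta_\zeta(x):=\norm{\cJ\cR^0(\zeta)x}+\norm{\cJ\cX^0\cR^0(\zeta)x},
\]
where $C$ depends only on $B$ and $D$.
\end{lemma}

\begin{proof}
We have $\norm X\le\norm{X^0}$, so both resolvents are bounded. The matrix $\Delta=(\Id-\Omega^{-1/2})\oplus0$ satisfies $\Delta=\cJ\Delta\cJ$ and $\norm\Delta\le1$. Moreover,
\[
 \cD:=\cX-\cX^0=-\Delta\cX^0-\cX^0\Delta .
\]
Thus $\norm{\cD\cR^0x}\le(1+B)\eta_\zeta(x)$ and $|x^*\cR^0\cD\cR^0y|\le\eta_\zeta(x)\eta_\zeta(y)$. Now use the identity $\cR-\cR^0=\cR^0\cD\cR^0+\cR^0\cD\cR\cD\cR^0$ and the symmetry of $\cR^0$.
\end{proof}

\subsection{Proof of the example theorem}
\begin{proof}[Proof of Theorem~\ref{thm:example}]
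(a) Since $\norm{\Omega^{-1/2}}\le1$, the Gaussian Poincar\'e inequality gives
\[
 \E\Var(f(X)\mid\Gamma)\le m^{-1}\E\norm{\nabla f(X)}_\Fr^2 .
\]
The conditional mean is $\chi(\Gamma\Gamma^*)$, with $\chi$ as in Lemma~\ref{lem:precision}. That lemma and \eqref{eq:wishart} bound its variance by $2\sqrt k\,r^{-3/2}\,\E\norm{\nabla f(X)}_\Fr^2$. Add the two terms.

(b) The matrix $X-X^0$ has rank at most $k=o(n)$, so the limiting spectral measure is unchanged. This also gives $\norm X\ge b-o_{\Pp}(1)$, while $\norm X\le\norm{X^0}\to b$. For deterministic $v$, we have $\E\norm{\cJ v}^2\le(k/r)\norm v^2$. Conditioning on $X^0$ in Lemma~\ref{lem:comparison} therefore transfers the one-vector law from $X^0$ to $X$.

(c) Put $\Xi=\Gamma\Gamma^*\oplus0_r$ and $\Lambda=\Omega^{-1/2}\oplus\Id_m$. Then
\[
 z-\cX=\Lambda\bigl(z-\cX^0+z\,\cE\Xi\cE^*\bigr)\Lambda,
 \qquad \Lambda^{-1}\cE=\cE(\Id+\Xi)^{1/2}.
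\]
For $z>\norm{X^0}$, Woodbury's identity gives
\[
 \cG(z)^{-1}=(\Id+\Xi)^{-1/2}\bigl(\cG^0(z)^{-1}+z\Xi\bigr)(\Id+\Xi)^{-1/2}.
\]
Let $J$ be the projection of $\R^r$ onto the range of $\Gamma$. Since $k=o(r)$, we have $\norm{\Gamma\Gamma^*-J}\to0$ in probability. The Gaussian subspace law now gives, in operator norm,
\begin{equation}\label{eq:inverse}
 \cG(z)^{-1}=\Bigl[\phi^{-1}(\Id-J)+\tfrac12(\phi^{-1}+z)J\Bigr]
 \oplus\widetilde\phi^{-1}\Id+o_{\Pp}(1).
\end{equation}
By \eqref{eq:MP}, $z>\phi^{-1}$. Hence the subspace law fails at every $z>b$.

For $\Theta=\theta\Id$, diagonalize $J$ and use the same basis on both sides. Up to $o_{\Pp}(1)$, the matrix $\cG(z)^{-1}-\cK$ then splits into $2\times2$ blocks with positive diagonal entries. There are $r-k$ blocks with determinant $d^{-1}-\theta^2$. The other $k$ have determinant
\[
 \frac{1+z\phi}{2d}-\theta^2=d^{-1}+\tfrac12-\theta^2 .
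\]
The two blocks do not depend on $n$, and they are invertible by hypothesis. So \eqref{eq:inertia} gives \eqref{eq:wrong}.

For the last assertion, $k=\lfloor r^3/n^2\rfloor$ satisfies $k\ge1$, $k/r\le(r/n)^2\to0$ and $\sqrt k\,r^{-3/2}\le1/n$. By \eqref{eq:MP}, the first indicator in \eqref{eq:wrong} equals one at the stated levels, and the second equals zero.
\end{proof}

\section{Critical ranks under tail hypotheses}\label{sec:tails}

\subsection{Sufficiency}
The first row of Theorem~\ref{thm:table} is \cite[Cor.~7.6]{S}. The third and fourth follow from Theorem~\ref{thm:law}. For the others, put $M=\cG(z)-\E_B\cG(z)$ and $N=2r$. By Lemma~\ref{lem:real}, it suffices to show that $\E_B\norm M\to0$.

Suppose that the forms $x^*Mx$, for unit $x$, have $\alpha$-tails. Polarization gives $\E_B\norm M_\Fr\le CN/\sqrt n$. Alternatively, take a $1/4$-net of the sphere with at most $9^N$ points, and use moments of order $N$:
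\[
 \E_B\norm M\le18\sup_{\norm x=1}\norm{x^*Mx}_{L^N(\Pp_B)}\le CN^{1/\alpha}/\sqrt n .
\]
These two bounds prove sufficiency in the second row.

If convex $1$-Lipschitz functions have $\alpha$-tails, then so do the forms $x^*Mx$, by \eqref{eq:extension}. This covers $r=o(n^{\alpha/2})$. Theorem~\ref{thm:law} covers $r=o(n^{2/3})$, which completes the last row.

\subsection{Necessity}
Suppose that the rank condition in a row fails. Pass to a subsequence on which $r/\log n\to\infty$ in the first row, or $r\ge\eps n^\gamma$ in the other rows, where $\gamma$ is the stated exponent and $\eps>0$. On that subsequence use the noise \eqref{eq:example} with $k=1$. Elsewhere use $X^0$, which satisfies every hypothesis in the table.

By Theorem~\ref{thm:example}, Assumption~\ref{ass:basic} holds and the subspace law fails. It remains to check the hypothesis of the row. For the third and fourth rows this is Theorem~\ref{thm:example}(a).

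Since $k=1$, we can write $\cJ=ww^*$, where $w$ is uniform on the unit sphere of the left signal space. We also use $\Pp(\norm{X^0}>B)\le2e^{-c_Bn}$, valid for fixed $B>b$ and large $n$.

\emph{The overwhelming-probability law.}
Fix $D$ and $L$, and choose $B>b$ with $D\cap[-B,B]=\emptyset$. Condition on $X^0$ with $\norm{X^0}\le B$. The function $\zeta\mapsto\eta_\zeta(x)$ is Lipschitz on $D$ with a bounded constant. Spherical concentration on an $n^{-1}$-net of $D$ gives
\[
 \sup_{\zeta\in D}\eta_\zeta(x)\le C_L\sqrt{\log n/r}
\]
outside an event of probability $n^{-L-1}$. The right side tends to zero. Lemma~\ref{lem:comparison} transfers the overwhelming-probability law from $X^0$ to $X$.

\emph{Resolvent forms.}
Fix $z>B>b$. On $\{\norm{X^0}\le B\}$, the form $x^*\cR^0(z)y$ is a bounded Lipschitz function of $X^0$. Take a bounded Lipschitz extension and let $a$ be its mean. On this event, Gaussian concentration bounds the $L^p$ norm of $x^*\cR^0(z)y-a$ by $C\sqrt{p/n}$.

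Lemma~\ref{lem:comparison} and spherical concentration bound the $L^p$ norm of $x^*(\cR-\cR^0)y$ on the same event by $C\min(1,p/r)$. The event $\{\norm X\le B<\norm{X^0}\}$ contributes at most $Ce^{-c_Bn/p}\le C'\sqrt{p/n}$. Hence
\[
 \norm{x^*\cR y-\E_Bx^*\cR y}_{L^p(\Pp_B)}\le C\bigl(\sqrt{p/n}+\min(1,p/r)\bigr).
\]
Put $\kappa=1/(2\gamma)=\min(1,1/\alpha)$. Then $\min(1,p/r)\le p^{1/\alpha}r^{-\kappa}$ and $r^{-\kappa}\le\eps^{-\kappa}n^{-1/2}$. So resolvent forms have $\alpha$-tails.

\emph{Convex functions.}
Let $f$ be convex and $1$-Lipschitz. Gaussian concentration, conditionally on $\Gamma$, gives $\norm{f(X)-\chi(\Gamma\Gamma^*)}_p\le C\sqrt{p/n}$. Since $k=1$, we have $\norm{\Omega^{-1/2}-\Id}_\Fr\le1$, and hence $|\chi(\Gamma\Gamma^*)-\chi(0)|\le1$. Combining this with \eqref{eq:wishart-p} gives
\[
 \norm{f(X)-\E f(X)}_p\le C\bigl(\sqrt{p/n}+\sqrt p\,r^{-3/4}+\min(1,p/r)\bigr).
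\]
Now $\kappa=1/(2\gamma)=\min(3/4,1/\alpha)$. Each of the last two terms is at most $p^{1/\alpha}r^{-\kappa}\le\eps^{-\kappa}p^{1/\alpha}n^{-1/2}$. So convex $1$-Lipschitz functions have $\alpha$-tails. This completes the proof of Theorem~\ref{thm:table}.\qed

\appendix
\section{Standard concentration and matrix facts}

The first four items can be found in \cite{Le,Pi,V}, and the last in \cite{Bh}.
\begin{enumerate}
\item If $g$ is a standard Gaussian vector and $f$ is locally Lipschitz and integrable, then $\Var f(g)\le\E\norm{\nabla f(g)}^2$. For $p\ge2$, also $\norm{f(g)-\E f(g)}_p\le C\sqrt p\,(\E\norm{\nabla f(g)}^p)^{1/p}$. If $f_1,\dots,f_J$ are $\ell$-Lipschitz, then $\E\max_if_i(g)\le\max_i\E f_i(g)+\ell\sqrt{2\log J}$.
\item For $k\le N$, the singular values of a standard Gaussian $N\times k$ matrix lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.
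\item If $w$ is uniform on the unit sphere of $\R^r$ and $\norm v\le1$, then $\Pp(|\ip wv|>t)\le2e^{-c_0rt^2}$.
\item A subset of the unit ball of a $q$-dimensional real normed space has an $\eps$-net with at most $(1+2/\eps)^q$ points. For symmetric $M$, $\norm M\le2\max|x^*Mx|$, the maximum being over any $1/4$-net of the unit sphere.
\item The inverse is operator convex and order reversing on positive definite matrices. Let $f$ be $C^1$, and let $A$ be symmetric with eigenvalues $\lambda_i$. In an eigenbasis of $A$, the derivative of $f(A)$ multiplies the $(i,j)$ entry of the increment by the divided difference of $f$ at $\lambda_i,\lambda_j$ (the Daleckii--Krein formula).
\end{enumerate}

\end{document}
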